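# Real roots and total curvature of the Wu–Zhao smoothing system for complementarity problems with a $P_0$ function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clearing the square root from the smoothing function of Wu and Zhao turns the smoothed form of a polynomial complementarity problem into a polynomial system. We ask when all its complex roots are real. For a polynomial $P_0$ function and a smoothing parameter $\mu\in(0,1)$ with $\mu^2\ne1/2$, we prove that this holds for every constant term if and only if the function is block triangular and each block is affine in its own variables. Otherwise nonreal roots occur for almost every constant term. Among linear maps, reality for all $\mu\in(0,1)$ and all constant terms characterizes the $P_0$ matrices. For a linear problem with a $P_0$ matrix of order $n$, the $2^n$ roots trace, up to reflections, the smooth paths of the problems obtained by changing signs. We show that the mean total curvature of these paths is at most $\pi(n^2+3n-1)$ and that this bound is sharp up to a factor $2+o(1)$. A single path can have exponentially large total curvature.

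*Mathematics Subject Classification:* 90C33, 14P05.

*Key words and phrases:* Complementarity problem, $P_0$ function, smooth path, real roots, total curvature.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map and let $q\in\mathbb R^n$. The associated complementarity problem is

$$x\ge0,\qquad F(x)+q\ge0,\qquad x^T(F(x)+q)=0. \tag{1}$$

The map $F$ is a $P_0$ function if any two distinct points $x,y$ admit an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. For $F(x)=Mx$ this says that $M$ is a $P_0$ matrix, that is, its principal minors are nonnegative. Wu and Zhao [1] modified the Fischer–Burmeister function [2] to

$$\phi(\mu,a,b)=a+b-\sqrt{[a-\mu^2(a-b)]^2+[b+\mu^2(a-b)]^2+\mu^2},\qquad 0<\mu<1, \tag{2}$$

and used it in a smoothing Newton method of the type introduced in [3]. For a $P_0$ function they showed that the equations $\phi(\mu,x_i,F_i(x)+q_i)=0$ have a unique solution $x(\mu)$. These solutions form the *smooth path*. When the square roots are cleared, $x(\mu)$ becomes one root of a polynomial system. We ask what the other roots are, and for which $F$ they are all real.

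For the central path of a linear program the corresponding question is well understood. The roots are real by a theorem of Varchenko [4], and the resulting geometry is studied in [5] and [6]. Dedieu, Malajovich and Shub [7] proved that the total curvature of the central path, averaged over the bounded cells of the constraint arrangement, grows at most linearly with the number of variables. A single central path can have exponential curvature [8]. Degrees of central curves in quadratic and semidefinite programming are studied in [9], and a general theory of maps whose real points have only real preimages is given in [10].

The paths in those works come from convex programs. A $P_0$ function need not be monotone or have a potential. Even for the smaller class of sufficient matrices, the iteration bounds for interior point methods depend on the handicap of the matrix, which can be exponentially large; see [11]. We know of no earlier classification of the nonlinear maps whose smoothing equations have only real roots, and of no mean curvature bound for $P_0$ matrices.

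In this paper we give both. For a polynomial $P_0$ function and $\mu^2\neq 1/2$, all roots are real for every $q$ exactly when $F$ is block triangular and each block is affine in its own variables (Theorem 3). The main point is necessity. It rests on a formula for the number of complex roots and on a rigidity property of the inverses of $F+K$, where $K$ is diagonal. If reality is required for all $\mu$ and all translates of $F$, the $P_0$ property is necessary too (Theorem 4).

For linear problems with a $P_0$ matrix, we then show that the largest possible mean curvature over sign changes has order exactly $n^2$ (Theorems 5 and 6). So the linear bound of [7] does not carry over to this path, but a bound depending only on $n$ does. Averaging over signs is the model in which Adler and Megiddo [12] and Todd [13] obtained quadratic bounds for pivoting methods. Our results concern the geometry of the path, and we claim no iteration bound.

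We write $N=\{1,\dots,n\}$ and denote the unit vectors by $e_i$. The letter $K$ always denotes a diagonal matrix with positive diagonal entries $k_1,\dots,k_n$, and $F+K$ is the map $x\mapsto F(x)+Kx$. Polynomials are extended to complex arguments, and $\mathrm i=\sqrt{-1}$. "Generic" means outside a proper algebraic subset. For a polynomial map $G:\mathbb C^n\to\mathbb C^n$, $\deg G$ is the number of preimages of a generic point.

## 2 The smoothing system and its properties

Put

$$\kappa=\frac{1-\mu^2}{\mu^2},\qquad \omega=\frac1{2(1-\mu^2)},\qquad \beta=|1-2\mu^2|,\qquad u=b+\kappa a,\qquad v=b+\kappa^{-1}a.$$

The two brackets in (2) equal $\mu^2u$ and $(1-\mu^2)v$, and their sum is $a+b$. Hence $p(\mu,a,b)=-\phi(\mu,a,b)\phi(\mu,-a,-b)$ is the polynomial

$$p(\mu,a,b)=\tfrac12\big[(a+b)^2-\beta^2(a-b)^2\big]-\mu^2=2\mu^2(1-\mu^2)(uv-\omega). \tag{3}$$

The *smoothing system* of (1) is

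$$P_i(\mu,x):=p(\mu,x_i,F_i(x)+q_i)=0,\qquad i\in N. \tag{4}$$

Its solutions in $\mathbb C^n$ are called *roots*. A root is *simple* if the Jacobian $P'_x$ is nonsingular there. For $\sigma=\pm1$, let

$$\psi_\sigma(a)=\tfrac12(\kappa+\kappa^{-1})a-\sigma\sqrt{\tfrac14(\kappa-\kappa^{-1})^2a^2+\omega}.$$

Then $\psi_\sigma'\ge\min\{\kappa,\kappa^{-1}\}>0$ on $\mathbb R$.

**Lemma 1.** *Let $0<\mu<1$.*

(i) *The real zeros of $p(\mu,\cdot,\cdot)$ form the two disjoint graphs $b=-\psi_\sigma(a)$, and*

$$b=-\psi_\sigma(a)\iff\phi(\mu,\sigma a,\sigma b)=0\iff a+b=\sigma\sqrt{\beta^2(a-b)^2+2\mu^2}.$$

(ii) *Every complex zero $(a,b)$ satisfies $\operatorname{Im}b=-k\operatorname{Im}a$ for some $k>0$.*

(iii) *If $\kappa^{-1}<k<\kappa$ and $\xi$ is real with $|\xi|\le\sqrt\omega/\kappa$, there is a complex zero with $\operatorname{Im}a=\xi$ and $\operatorname{Im}b=-k\xi$.*

*Proof.* (i) At a real zero we have $uv=\omega>0$. Thus $u$, $v$ and $a+b$ have a common sign. Each of the three equations says that $p=0$ and that this sign is $\sigma$.

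(ii) From $v=\omega/u$ we get $\operatorname{Im}v=-\theta\operatorname{Im}u$ with $\theta=\omega/|u|^2>0$. This is the assertion with $k=(\kappa^{-1}+\theta\kappa)/(1+\theta)$.

(iii) Since $(\kappa-k)(k-\kappa^{-1})\xi^2\le\omega$, there is $u\in\mathbb C$ with

$$\operatorname{Im}u=(\kappa-k)\xi,\qquad |u|^2=\omega\,\frac{\kappa-k}{k-\kappa^{-1}}.$$

Then $v=\omega/u$ has imaginary part $(\kappa^{-1}-k)\xi$. Take $a=(u-v)/(\kappa-\kappa^{-1})$ and $b=u-\kappa a$. ∎

We use two standard facts. A continuously differentiable map on $\mathbb R^n$ is a $P_0$ function if and only if its Jacobian is a $P_0$ matrix at every point [14]. Also,

$$\det(M+K)=\sum_{J\subset N}\det M_{JJ}\prod_{l\notin J}k_l, \tag{5}$$

so $\det(M+K)>0$ for every $P_0$ matrix $M$. The next lemma is known, and its coercivity argument is that of [15] and [16].

**Lemma 2.** *Let $F$ be a polynomial $P_0$ function. Let $f_1,\dots,f_n:\mathbb R\to\mathbb R$ be real analytic, with derivatives bounded below by a positive constant. Then $x\mapsto(F_i(x)+f_i(x_i))_{i\in N}$ is a real analytic diffeomorphism of $\mathbb R^n$.*

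*Proof.* The Jacobian is nonsingular by (5). By Hadamard's theorem it suffices to prove that the map is proper. Suppose that $\|x^k\|\to\infty$ while the images stay bounded. After passing to a subsequence, each coordinate is bounded or tends to $\pm\infty$. Obtain $y^k$ from $x^k$ by replacing the unbounded coordinates by zero.

Along a further subsequence, the $P_0$ property gives an unbounded coordinate $i$ with $x_i^k(F_i(x^k)-F_i(y^k))\ge0$. Since $F(y^k)$ is bounded, $|F_i(x^k)+f_i(x_i^k)|\to\infty$, a contradiction. ∎

The following theorem amounts to applying the existence theorem of [1] once for each choice of signs.

**Theorem 1.** *Let $F$ be a polynomial $P_0$ function, $q\in\mathbb R^n$ and $0<\mu<1$. Then (4) has exactly $2^n$ real roots $x^\sigma(\mu)$, $\sigma\in\{\pm1\}^n$. They are simple and depend analytically on $\mu$. With $\Sigma=\operatorname{diag}(\sigma)$, the curve $\Sigma x^\sigma(\mu)$ is the smooth path of the problem with data $\Sigma F(\Sigma\,\cdot)$ and $\Sigma q$.*

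*Proof.* By Lemma 1(i), a real root solves

$$F_i(x)+q_i+\psi_{\sigma_i}(x_i)=0,\qquad i\in N, \tag{6}$$

for exactly one $\sigma$. By Lemma 2, system (6) has exactly one solution, and its Jacobian is nonsingular. Since $p=2\mu^2(1-\mu^2)(b+\psi_1(a))(b+\psi_{-1}(a))$, the matrix $P'_x$ at this solution differs from that Jacobian by nonzero row factors. The implicit function theorem gives analyticity. The last assertion follows from Lemma 1(i). ∎

## 3 Complex roots

We first count the roots. Let $\mathcal K$ be the set of diagonal matrices with diagonal entries in $\{\kappa,\kappa^{-1}\}$. It has $2^n$ elements when $\mu^2\ne1/2$.

**Theorem 2.** *Let $F$ be a polynomial map and let $0<\mu<1$, $\mu^2\ne1/2$. For generic $q\in\mathbb C^n$, the roots of (4) are simple and their number is*

$$\sum_{K\in\mathcal K}\deg(F+K). \tag{7}$$

*Proof.* Put $u_i=F_i(x)+\kappa x_i$ and $v_i=F_i(x)+\kappa^{-1}x_i$. Then (4) reads

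$$(u_i+q_i)(v_i+q_i)=\omega,\qquad i\in N.$$

Since $\kappa\ne1$, the map $(x,q)\mapsto(u+q,v+q)$ is a polynomial automorphism of $\mathbb C^{2n}$. Hence these equations have independent differentials along their common zero set in $(x,q)$-space, which is a smooth variety of dimension $n$. A generic $q$ is a regular value of the projection of this variety to $q$-space. For such $q$ all roots are simple.

The map $x\mapsto(u,v)$ embeds $\mathbb C^n$ as a closed subvariety $X$ of $\mathbb C^{2n}$. Let $\overline X$ be its closure in $(\mathbb P^1\times\mathbb P^1)^n$, where the $i$th factor carries $(u_i,v_i)$. The boundary $\overline X\setminus X$ has dimension at most $n-1$. For $c\in\mathbb C$, let $Q_c\subset\mathbb P^1\times\mathbb P^1$ be the curve of bidegree $(1,1)$ given by

$$(u'+cu'')(v'+cv'')-\omega u''v''=0,$$

where $u=u'/u''$ and $v=v'/v''$. The roots of (4) correspond to the points of $X\cap\prod_iQ_{q_i}$.

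At any fixed point of $\mathbb P^1\times\mathbb P^1$, the left side is a nonzero polynomial in $c$. Indeed, it is quadratic if $u''v''\ne0$, and otherwise it is a product of two nonzero polynomials. So each point lies on only finitely many curves $Q_c$. The set of pairs $(z,q)$ with $z\in(\overline X\setminus X)\cap\prod_iQ_{q_i}$ therefore has dimension at most $n-1$. It follows that $\prod_iQ_{q_i}$ misses the boundary for generic $q$.

For generic $q$, the number of roots is thus the intersection number

$$\overline X\cdot\prod_{i\in N}(U_i+V_i),$$

where $U_i$ and $V_i$ are the classes of the divisors $u_i=\text{const}$ and $v_i=\text{const}$; see [17]. Expand the product. Each term selects one of $u_i,v_i$ for every $i$, and equals the degree of the corresponding projection $\overline X\to(\mathbb P^1)^n$. On $X$ these projections are the maps $F+K$, $K\in\mathcal K$. ∎

For a $P_0$ function, every term of (7) is at least one by Lemma 2. We have to decide when all the terms equal one.

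**Definition 1.** A polynomial map $F$ is *blockwise affine* if there is an ordered partition $B_1,\dots,B_r$ of $N$ such that

$$F_{B_\ell}(x)=M_\ell\,x_{B_\ell}+c_\ell,\qquad \ell=1,\dots,r,$$

where the matrix $M_\ell$ and the vector $c_\ell$ are polynomial functions of $x_{B_1},\dots,x_{B_{\ell-1}}$ alone.

Such a map has a block triangular Jacobian. It is a $P_0$ function exactly when every value of every $M_\ell$ at real arguments is a $P_0$ matrix.

In Lemmas 3–5, $F$ is a polynomial $P_0$ function, and $G_K=(F+K)^{-1}:\mathbb R^n\to\mathbb R^n$ is the analytic inverse given by Lemma 2. We call an analytic map *rational* if it agrees at generic points with a vector of rational functions. If $\deg(F+K)=1$, then $F+K$ is birational, so $G_K$ is rational.

**Lemma 3.** *Let $\kappa\ne1$, and suppose that $G_K$ is rational for every $K\in\mathcal K$. Then, for every positive diagonal $K$ and every $i$, the $i$th component of $G_K(y)$ is affine in $y_i$.*

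*Proof.* Suppose that $G_K$ and $G_{K'}$ are rational, where $K'=K+\delta e_ie_i^T$ and $\delta\ne0$. Write $g=G_K$. The diffeomorphism

$$\Theta(y)=(F+K')(g(y))=y+\delta g_i(y)e_i$$

is rational, and so is its inverse $(F+K)\circ G_{K'}$. Both preserve every line parallel to $e_i$. On a generic such line, $\Theta$ is a rational function of one variable with a rational inverse, hence a Möbius function. It has no real pole, so it is affine. By continuity,

$$\partial_i^2g_i\equiv0. \tag{8}$$

Thus $g_i=\alpha y_i+\gamma$, where $\alpha$ and $\gamma$ are rational and do not depend on $y_i$. Now let $K''=K+\delta''e_ie_i^T$ have any positive $i$th entry. The diffeomorphism $\Theta''=(F+K'')\circ g$ replaces $y_i$ by $(1+\delta''\alpha)y_i+\delta''\gamma$ and fixes the other coordinates. Its inverse is rational, and hence so is $G_{K''}=g\circ(\Theta'')^{-1}$.

So rationality for two values of $k_i$, the other entries being fixed, implies rationality for every $k_i>0$. Starting from $\mathcal K$, apply this for $i=1,\dots,n$ in turn. We find that $G_K$ is rational for every positive diagonal $K$. The argument leading to (8) now applies to every $K$ and every $i$. ∎

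Form the directed graph on $N$ with an arc $i\to j$ whenever $i\ne j$ and $\partial_jF_i\not\equiv0$. We call its strongly connected components the *blocks* of $F$. Put

$$R=R(x,K)=(F'(x)+K)^{-1}.$$

Its entries are analytic on the connected set of all pairs $(x,K)$ with $x$ real.

**Lemma 4.** *If $i\ne j$ belong to the same block, then $R_{ij}\not\equiv0$.*

*Proof.* Take a shortest path $i=i_0\to\dots\to i_m=j$. Up to sign, $R_{ij}\det(F'+K)$ is the minor of $F'+K$ with row $j$ and column $i$ deleted. Regard this minor as a polynomial in the $k_l$ with $l$ off the path. The coefficient of the product of these variables is, up to sign, the minor with rows $i_0,\dots,i_{m-1}$ and columns $i_1,\dots,i_m$. As the path is shortest, the latter submatrix is triangular. Its diagonal entries are the nonzero polynomials $\partial_{i_{a+1}}F_{i_a}$, $0\le a<m$. ∎

**Lemma 5.** *Suppose that, for every positive diagonal $K$ and every $i$, the $i$th component of $G_K(y)$ is affine in $y_i$. Then $F$ is blockwise affine.*

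*Proof.* Define

$$T_{ijl}(x,K)=-e_i^TR\,F''(x)[Re_j,Re_l].$$

For $g=G_K$ and $x=g(y)$, implicit differentiation gives

$$\partial_jg_i(y)=R_{ij},\qquad \partial_j\partial_lg_i(y)=T_{ijl}.$$

Since $g$ is onto, the hypothesis says that $T_{iii}(x,K)=0$ for all $x$ and $K$. We may therefore differentiate with respect to $K$ while holding $x$ fixed. From $\partial R/\partial k_l=-Re_le_l^TR$ we obtain

$$\frac{\partial T_{ijj}}{\partial k_l}=-R_{il}T_{ljj}-2R_{lj}T_{ijl}. \tag{9}$$

In particular, differentiating $T_{iii}=0$ with respect to $k_j$ yields

$$R_{ij}T_{jii}+2R_{ji}T_{iij}=0. \tag{10}$$

Let $B$ be a block and let $i\ne j$ lie in $B$. By Lemma 4 and analyticity, $R_{ij}R_{ji}\ne0$ on a dense set of pairs $(x,K)$. Fix such a pair, put $y=F(x)+Kx$, and evaluate $R$ and $T$ at $(G_K(y+\tau e_i),K)$ for $\tau\in\mathbb R$. By (10),

$$\frac d{d\tau}\big(R_{ij}^2R_{ji}\big)=R_{ij}\big(2R_{ji}T_{iij}+R_{ij}T_{jii}\big)=0.$$

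Thus $R_{ij}^2R_{ji}$ is a nonzero constant, and $R_{ij}$ does not vanish for any real $\tau$. But $R_{ij}$ is affine in $\tau$, because its second derivative is $\partial_j\partial_i^2g_i=0$. Hence $R_{ij}$ is constant, and so is $R_{ji}$. This gives $T_{jii}=0$ at the chosen pair. By density and the hypothesis,

$$T_{ijj}\equiv0\qquad\text{for all }i,j\in B.$$

Now use (9) with $i,j,l\in B$ and $l\ne j$. It gives $R_{lj}T_{ijl}\equiv0$, and so $T_{ijl}\equiv0$ by Lemma 4. Consequently $g_B$ is jointly affine in the variables $y_B$.

Order the blocks so that each $F_B$ depends only on $x_B$ and on the variables of earlier blocks. Then $F'+K$ and $R$ are block lower triangular. Fix $K$ and a point $x^0$, and vary only the coordinates $y_B$ of $y=F(x^0)+Kx^0$. The earlier blocks of $g(y)$ remain equal to those of $x^0$. The map $y_B\mapsto g_B(y)$ is affine, with the invertible matrix $R_{BB}$. Its inverse is $x_B\mapsto F_B(x)+K_{BB}x_B$, with the earlier blocks fixed at their values in $x^0$. Therefore $F_B$ is affine in $x_B$. ∎

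We can now answer the question of the introduction.

**Theorem 3.** *For a polynomial $P_0$ function $F$, the following are equivalent.*

(i) *$F$ is blockwise affine.*

(ii) *For every $\mu\in(0,1)$ and every $q\in\mathbb R^n$, all roots of (4) are real.*

(iii) *For some $\mu\in(0,1)$ with $\mu^2\ne1/2$, the set of $q\in\mathbb R^n$ for which all roots of (4) are real has positive Lebesgue measure.*

*Proof.* (i)⇒(ii). We compare imaginary parts, as is done for reciprocal linear spaces in [6]. Let $z$ be a root, and suppose inductively that $z_{B_1},\dots,z_{B_{\ell-1}}$ are real. At these arguments $c_\ell$ is real and $M_\ell$ is a $P_0$ matrix. By Lemma 1(ii), $(M_\ell+D)\operatorname{Im}z_{B_\ell}=0$ for some positive diagonal $D$. By (5), $z_{B_\ell}$ is real.

(ii)⇒(iii) is immediate.

(iii)⇒(i). A proper algebraic subset of $\mathbb C^n$ meets $\mathbb R^n$ in a null set. So there is a real $q$ for which the count (7) holds and all roots are real. By Theorem 1,

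$$\sum_{K\in\mathcal K}\deg(F+K)=2^n.$$

There are $2^n$ terms, each at least one, so each equals one. Lemmas 3 and 5 give (i). ∎

**Remark.** Both $(x_1,\,(1+x_1^2)x_2+x_1^5)$ and $(x_1+x_2^3,\,x_2-x_1)$ are $P_0$ functions, and in both the $i$th component is affine in $x_i$. The first is blockwise affine, so its smoothing system has four roots, all real. For the second, $\deg(F+K)=3$. When $\mu^2\ne1/2$ and $q$ is real and generic, its system has twelve roots, of which four are real. We do not know whether the value $\mu^2=1/2$ can be admitted in (iii).

The $P_0$ assumption can be removed if translations of the variable are allowed.

**Theorem 4.** *Let $F:\mathbb R^n\to\mathbb R^n$ be any polynomial map. The smoothing system with data $F(\cdot+c)$ and $q$ has only real roots for all $c,q\in\mathbb R^n$ and all $\mu\in(0,1)$ if and only if $F$ is a blockwise affine $P_0$ function.*

*Proof.* Translations preserve the class of blockwise affine $P_0$ functions. By Theorem 3, it remains to produce a nonreal root when $F$ is not a $P_0$ function.

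In that case some $F'(x)$ has a negative principal minor, with index set $J$. Taking the diagonal entries small on $J$ and large off $J$, we obtain from (5) a matrix $K_0$ with $\det(F'(x)+K_0)<0$. For a large multiple $K_1$ of the identity, $\det(F'(x)+K_1)>0$. Choose $\mu$ so small that all diagonal entries of $K_0$ and $K_1$ lie in $(\kappa^{-1},\kappa)$. For $\xi\in\mathbb R^n$, put

$$E_K(\xi)=\operatorname{Im}F(x+\mathrm i\xi)+K\xi=(F'(x)+K)\xi+O(\|\xi\|^3).$$

On a ball about the origin of sufficiently small radius $\varepsilon\le\sqrt\omega/\kappa$, the Brouwer degrees of $E_{K_0}$ and $E_{K_1}$ are $-1$ and $1$. By homotopy invariance, $E_K(\xi)=0$ for some $K$ on the segment $[K_0,K_1]$ and some $\xi$ with $\|\xi\|=\varepsilon$.

Lemma 1(iii) gives $a,b\in\mathbb C^n$ with $p(\mu,a_i,b_i)=0$ for all $i$, $\operatorname{Im}a=\xi$ and $\operatorname{Im}b=-K\xi$. The vectors $c=x+\mathrm i\xi-a$ and $q=b-F(x+\mathrm i\xi)$ are real, and $F(a+c)+q=b$. Thus $a$ is a nonreal root. ∎

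For a linear map, the translation $c$ is absorbed in $q$.

**Corollary 1.** *A real matrix $M$ is a $P_0$ matrix if and only if, for $F(x)=Mx$, all roots of (4) are real for every $\mu\in(0,1)$ and every $q\in\mathbb R^n$.*

## 4 Curvature analysis

In this section $F(x)=Mx$, where $M$ is a $P_0$ matrix. By Theorem 1 and Corollary 1, the roots of (4) are exactly the $2^n$ reflected smooth paths $x^\sigma$. An algebraic count for the whole system therefore gives an average over the problems $(\Sigma M\Sigma,\Sigma q)$.

We use Milnor's definition [18]. The *total curvature* $\operatorname{tc}(\gamma)$ of a curve $\gamma$ is the supremum of the sum of the angles between consecutive edge vectors, over all polygons with vertices $\gamma(\tau_0),\dots,\gamma(\tau_r)$, where $\tau_0<\dots<\tau_r$ and consecutive vertices are distinct. For a regular $C^2$ curve it is the integral of the curvature with respect to arc length. Reflections preserve it. Taking each path over the whole interval $0<\mu<1$, put

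$$\overline{\operatorname{tc}}(M,q)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\operatorname{tc}(x^\sigma).$$

The upper bound follows the method of [7], which combines integral geometry with a Bézout count.

**Theorem 5.** *For every $P_0$ matrix $M$ of order $n$ and every $q\in\mathbb R^n$,*

$$\overline{\operatorname{tc}}(M,q)\le\pi(n^2+3n-1).$$

*Proof.* Use $t=\mu^2$ as parameter. By (3), each $P_i$ has degree at most two in $x$ and at most two in $t$. For a unit vector $h\in\mathbb R^n$, let

$$\Delta_h(t,x)=\det\begin{pmatrix}P'_x&P'_t\\ h^T&0\end{pmatrix}.$$

This polynomial has degree at most $n+1$ in $x$ and at most $2n-1$ in $t$. By the multihomogeneous Bézout theorem [19], the number of isolated complex solutions of $P=0$, $\Delta_h=0$ is at most the coefficient of $\xi^n\eta$ in

$$(2\xi+2\eta)^n\big((n+1)\xi+(2n-1)\eta\big).$$

This coefficient is $b_n=2^n(n^2+3n-1)$.

Near a point of a path $x^\sigma$, the complex zero set of $P$ is a graph over $t$, by Theorem 1. On this graph, $\Delta_h=\det P'_x\cdot h^T\dot x^\sigma(t)$. Thus, if the analytic function $h^Tx^\sigma$ is not constant, each of its critical points gives an isolated solution. Different paths give different solutions. So the nonconstant functions $h^Tx^\sigma$ have at most $b_n$ critical points in total.

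Inscribe a polygon in each path. Let $m(h)$ be the total number of pairs of consecutive edge vectors $d,d'$ with $(h^Td)(h^Td')<0$. By the mean value and intermediate value theorems, $m(h)\le b_n$. If $h$ is uniformly distributed on the unit sphere, a pair making the angle $\theta$ is counted with probability $\theta/\pi$. Hence the sum of all the angles is at most $\pi b_n$. Take the supremum over the polygons and divide by $2^n$. ∎

For the lower bounds, let $\nu(f)$ be the number of *turns* of a real function $f$ on $(0,1)$. This is the supremum of the integers $r$ for which there are points $\beta_0<\dots<\beta_{r+1}$ such that the differences $f(\beta_{j+1})-f(\beta_j)$ are nonzero and alternate in sign. For constant $f$ we put $\nu(f)=0$. Since finitely many points witness it, an inequality $\nu(f)\ge r$ persists under small perturbations of $f$. If $f$ is continuous and has finitely many strictly monotone pieces, $\nu(f)$ is the number of its local extrema.

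**Lemma 6.** *Let $m=n-1\ge1$, and let $c_1,\dots,c_m$ and $d_1,\dots,d_{m-1}$ be real. For each $\sigma\in\{\pm1\}^n$, define functions $w_j,s_j$ of $\beta\in(0,1)$ by*

$$w_1=c_1,\qquad s_j=\sigma_j\beta|w_j|,\qquad w_{j+1}=d_js_j+c_{j+1}. \tag{11}$$

*There are data $(M_L,q_L)$, $L>0$, with $M_L$ lower triangular of order $n$ and with positive diagonal, whose paths satisfy*

$$\liminf_{L\to\infty}\operatorname{tc}(x^\sigma)\ge2\pi\,\nu(s_m)\qquad\text{for every }\sigma.$$

*Proof.* Define $y=M_Lx+q_L$ by solving the following equations successively for $y_1,\dots,y_n$:

$$\begin{aligned}
x_1-y_1&=Lc_1,\\
x_{j+1}-y_{j+1}&=d_j(x_j+y_j)+Lc_{j+1},\qquad 1\le j<m,\\
y_n&=L\big(x_n-L(x_m+y_m)\big).
\end{aligned}$$

The matrix $M_L$ is lower triangular with diagonal $(1,\dots,1,L)$, so it is a $P_0$ matrix.

Fix $\sigma$ and $\mu$ with $\mu^2\ne1/2$, and let $x=x^\sigma(\mu)$. Lemma 1(i) gives $x_j+y_j=\sigma_j\sqrt{\beta^2(x_j-y_j)^2+2\mu^2}$. By induction on $j\le m$, as $L\to\infty$,

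$$(x_j-y_j)/L\to w_j(\beta),\qquad (x_j+y_j)/L\to s_j(\beta).$$

The last equation of (6) is $x_n+L^{-1}\psi_{\sigma_n}(x_n)=L(x_m+y_m)$. Since $\psi_{\sigma_n}$ has linear growth, it follows that

$$L^{-2}x^\sigma(\mu)\to s_m(\beta)e_n.$$

Take values of $\beta$ that witness $r$ turns of $s_m$. Each is attained once with $\mu^2<1/2$ and once with $\mu^2>1/2$. On each half of the path we get a polygon whose rescaled edges tend to nonzero multiples of $e_n$ with alternating signs. Joining the two polygons gives $2r$ angles that tend to $\pi$. ∎

**Theorem 6.** *Let $n\ge3$ and $\varepsilon>0$. Each of the following holds for some $q\in\mathbb R^n$ and some lower triangular matrix $M$ of order $n$ with positive diagonal.*

(i) $\overline{\operatorname{tc}}(M,q)\ge\frac\pi2(n-1)(n-2)-\varepsilon$.

(ii) *The smooth path of $(M,q)$ has total curvature at least $\pi(2^{n-1}-2)-\varepsilon$.*

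*Proof.* (i) In (11) take $c_1=1$ and all $d_j=1$. The functions $f_j=\beta^{m+1-j}w_j$ satisfy

$$f_1=\beta^m,\qquad f_{j+1}=\sigma_j|f_j|+c_{j+1}\beta^{m-j},\qquad s_m=\sigma_m|f_m|.$$

Each is continuous and consists of finitely many nonconstant polynomial pieces. Let $\mathcal W_j$ be the family of $2^{j-1}$ polynomials

$$\pm c_1\beta^{j-1}\pm\dots\pm c_{j-1}\beta+c_j,$$

and let $Z_j$ be the set of all their roots. We choose nonzero $c_2,\dots,c_m$ successively so that:

(a) every member of $\mathcal W_j$ has $j-1$ simple roots in $(-1,1)\setminus\{0\}$;

(b) the sets $Z_j$ are pairwise disjoint;

(c) $\nu(f_{j+1})\ge\nu(|f_j|)$ for every $\sigma$.

To see that this is possible, suppose that $c_1,\dots,c_j$ have been chosen. The members of $\mathcal W_{j+1}$ are $\pm\beta W+c_{j+1}$ with $W\in\mathcal W_j$, and $\beta W$ has $j$ simple roots in $(-1,1)$. So (a) and (c) hold for every sufficiently small $c_{j+1}\ne0$. Condition (b) excludes only finitely many values.

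Let $z_j(\sigma)$ be the number of points of $(0,1)$ at which $w_j$ changes sign. Near a point of $(0,1)$ outside $Z_1\cup\dots\cup Z_{j-1}$, the functions $w_j$ belonging to the $2^{j-1}$ choices of $\sigma_1,\dots,\sigma_{j-1}$ coincide, in some order, with the members of $\mathcal W_j$. This follows by induction, since the pair $\pm|W|$ coincides with the pair $\pm W$ near a point where $W\ne0$.

The family $\mathcal W_j$ is invariant under $\beta\mapsto-\beta$. By (a), its members therefore have on average $(j-1)/2$ simple roots in $(0,1)$. By (b) and the preceding paragraph, the mean of $z_j(\sigma)$ over $\sigma$ is at least $(j-1)/2$.

Every local extremum of $f_j$ is a local extremum of $|f_j|$, and every sign change of $f_j$ gives an additional one. Together with (c), this yields

$$\nu(s_m)\ge z_1(\sigma)+\dots+z_m(\sigma).$$

The mean of $\nu(s_m)$ is therefore at least $m(m-1)/4$. Lemma 6 gives (i).

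(ii) We use the familiar device of iterating the tent map $\tau(\theta)=1-2|\theta|$, as in [20]. Take $\sigma=(1,\dots,1)$ and

$$c_1=1,\qquad d_1=\Lambda,\qquad c_2=-\Lambda/2,\qquad d_j=-4,\quad c_{j+1}=1\quad(2\le j<m).$$

Put $\beta=1/2+\theta/\Lambda$ with $\theta\in[-1,1]$. Then $w_2=\theta$, and $w_{j+1}=1-4\beta|w_j|$ for $j\ge2$. As $\Lambda\to\infty$,

$$s_m\to\tfrac12|\tau^{m-2}(\theta)|=\tfrac14\big(1-\tau^{m-1}(\theta)\big),$$

where the exponents denote iteration. The limit has $2^{m-1}-1$ turns on $[-1,1]$. Hence $\nu(s_m)\ge2^{n-2}-1$ for large $\Lambda$. Fix such a $\Lambda$ and apply Lemma 6. ∎
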